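\documentclass[preprint,amsmath,amssymb]{revtex4}

\begin{document}

\title{The empirical process of the spherical harmonic coefficients over all coordinate axes: a rotation-invariant test for non-Gaussianity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The empirical process of the normalized spherical harmonic coefficients of an isotropic Gaussian field is known to converge to a Gaussian limit when the polar axis is fixed in advance. We obtain its limit theory over all axes simultaneously, with an estimated angular power spectrum and any number of rows. At resolution $L$, axes much farther apart than $1/L$ give asymptotically independent copies of the limit. Almost every single map reproduces the limiting law as the axis varies. The Kolmogorov--Smirnov and Cram\'er--von Mises statistics, maximized over the axis, have Gumbel limits, and we identify the centering for the univariate Kolmogorov--Smirnov statistic. In a non-Gaussian model with an unknown axis, the resulting test attains the optimal detection rate, at which the fixed-axis test has only trivial power.
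\end{abstract}

\maketitle

\section{Introduction}

The simplest models of inflation predict nearly Gaussian anisotropies in the cosmic microwave background (CMB). Other models, foregrounds and instrumental effects can all produce departures from Gaussianity, and these must be sought in a single map whose power spectrum is unknown. For this purpose Hansen, Marinucci, Natoli and Vittorio \cite{HMNV} introduced tests based on the empirical distribution of the normalized harmonic coefficients. Their main result is a functional limit theorem, with an explicit correction for the bias caused by estimating the spectrum. A full proof in the univariate case was given by Marinucci and Piccioni \cite{MP}.

That theorem refers to one coordinate system. Rotating the map changes the coefficients, and it can change the outcome of the test. Hansen, Marinucci and Vittorio \cite{HMV} pointed this out, averaged the statistic over several rotations, and calibrated the average by simulation. Searches over all axes with other statistics \cite{LM,Hamann} have also been assessed by simulation. The recent limit theorems of Khan and Olenko \cite{KO}, for related tests of isotropy, require a preselected axis. We know of no limit theory for the empirical process as a function of the axis.

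We supply one here. Let $T$ be a real, centered, isotropic Gaussian field on the sphere, with angular power spectrum $C_\ell>0$. An \emph{axis} $n$ is a pair of antipodal points. The space $\mathbb P$ of axes has area $2\pi$; we write $dn$ for its uniform probability measure and $\theta=\theta(n,n')\in[0,\pi/2]$ for the angle between two axes. In a frame with polar axis $n$,
\[
T=\sum_{\ell\ge1}\sum_{m=-\ell}^{\ell}a_{\ell m}(n)Y_{\ell m},\qquad
\widehat C_\ell=\frac1{2\ell+1}\sum_{m=-\ell}^{\ell}|a_{\ell m}(n)|^2 .
\]
The moduli $|a_{\ell m}(n)|$ depend on the frame only through $n$, and $\widehat C_\ell$ does not depend on it at all.

Section \ref{s:uni} gives the limit law of the univariate statistic maximized over $n$. Section \ref{s:multi} contains the general theorem, which includes that of \cite{HMNV,MP}. Power is studied in Section \ref{s:power}, and Section \ref{s:end} discusses the methods and their limits. All proofs are in the Appendix.

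\section{The univariate empirical process over all axes}
\label{s:uni}

Let $\Phi_i$ be the chi-square distribution function with $i$ degrees of freedom. Following \cite{HMNV}, put
\[
\widehat u_{\ell0}(n)=\Phi_1\Big(\frac{|a_{\ell0}(n)|^2}{\widehat C_\ell}\Big),\qquad
\widehat u_{\ell m}(n)=\Phi_2\Big(\frac{2|a_{\ell m}(n)|^2}{\widehat C_\ell}\Big),\quad 1\le m\le\ell .
\]
For $\alpha\in[0,1]$ we always write $t=-\log(1-\alpha)$, with $t^je^{-t}=0$ at $\alpha=1$. Let $b(\alpha)=e^{-t}(t^2/2-t)$, and for $0\le r\le1$ define
\begin{gather*}
\widehat G_\ell(\alpha;n)=\frac1{\sqrt{\ell+1}}\sum_{m=0}^{\ell}\{\mathbf 1(\widehat u_{\ell m}(n)\le\alpha)-\alpha\},\\
\widehat K'_L(\alpha,r;n)=\frac1{\sqrt L}\sum_{\ell=1}^{[Lr]}\widehat G_\ell(\alpha;n)-2\sqrt r\,b(\alpha).
\end{gather*}
The theorem of \cite{HMNV,MP} states that $\widehat K'_L(\cdot\,;n)\Rightarrow\widehat K$ for one fixed $n$. Here $\widehat K$ is the continuous centered Gaussian field with covariance $\min(r,r')\Gamma(\alpha,\alpha')$, where
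\begin{equation}
\Gamma(\alpha,\alpha')=\min(\alpha,\alpha')-\alpha\alpha'-tt'e^{-t-t'},\label{gamma1}
\end{equation}
and $\Rightarrow$ denotes weak convergence in the uniform norm.

A statistic that does not depend on the coordinate system is
\[
S_L^*=\sup_{n\in\mathbb P}\ \sup_{\alpha,r}|\widehat K'_L(\alpha,r;n)| .
\]
To describe its law, consider the variance $V(t)=\Gamma(\alpha,\alpha)=e^{-t}-(1+t^2)e^{-2t}$. We have $V'(t)=e^{-2t}(2-2t+2t^2-e^t)$. The bracket equals $1$ at $t=0$, and its derivative is at most $4\log4-6<0$. Hence $V$ has a unique, nondegenerate maximum, at $t_*\simeq0.415$. Set
\[
\sigma^2=V(t_*)\simeq0.149,\qquad \lambda=-V''(t_*)/(2\sigma^2)\simeq2.71 .
\]
Let $U_1,U_2$ be uniform on $[0,1]$ and $\mathcal N$ standard normal, all independent, and define a norm on $\mathbb R\times\mathbb R^2$ by
\[
\nu(s,x)=\frac{e^{-t_*}}{\sigma^2}\,E\Big|s+|x|\,U_1\sqrt{t_*(1-U_2^2)}\;\mathcal N\Big| .
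\]
Since $\nu$ is the $L^1$ norm of a random linear form, there is a continuous centered Gaussian field $W$ on $\mathbb R^3$ with $W(0)=0$ and $E\{W(z)-W(z')\}^2=\nu(z-z')$. Its Pickands constant is
\[
\mathcal H=\lim_{R\to\infty}R^{-3}\mathcal H(R),\qquad \mathcal H(R)=E\sup_{z\in[0,R]^3}e^{W(z)-\nu(z)/2},
\]
with $R$ running over the integers.

\medskip\noindent\textbf{Theorem 1.} \emph{The limit $\mathcal H$ exists in $(0,\infty)$. With $\kappa=128\pi\mathcal H/\sqrt\lambda$, for every real $y$,}
\[
\lim_{L\to\infty}P\Big(\frac{(S_L^*)^2}{2\sigma^2}\le2\log L+2\log\log L+\log\kappa+y\Big)=\exp(-e^{-y}).
\]

Taking $y=-\log(-\log(1-\gamma))$ gives a rotation-invariant test of asymptotic size $\gamma$, with a threshold free of the power spectrum. In particular, $S_L^*/\sqrt{\log L}\to2\sigma$ in probability. Thus, with probability tending to one, a Gaussian map is rejected by the fixed-axis test in some frame.

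\section{The multivariate empirical process over all axes}
\label{s:multi}

Fix $k\ge1$, integers $0=\Delta_1<\dots<\Delta_k=\Delta$, and integers $\Delta'_i\ge0$ with $\Delta'_1=0$. For $\alpha\in[0,1]^k$ let
\[
\widehat G_\ell(\alpha;n)=\frac1{\sqrt{\ell+1}}\sum_{m=0}^{\ell}\Big\{\prod_{i=1}^k\mathbf 1\big(\widehat u_{\ell+\Delta_i,m+\Delta'_i}(n)\le\alpha_i\big)-\prod_{i=1}^k\alpha_i\Big\},
\]
where an order that exceeds its multipole is reduced modulo that multipole. Define $\widehat K'_L$ as before, with $b$ replaced by $b_k(\alpha)=\sum_ib(\alpha_i)\prod_{j\ne i}\alpha_j$.

For this process, convergence at a fixed axis was announced in \cite{HMNV} without the limiting covariance. To write that covariance down, put
\[
h_\alpha(x)=\prod_i\mathbf 1(x_i\le t_i)-\prod_i\alpha_i+\sum_i(x_i-1)\,t_ie^{-t_i}\prod_{j\ne i}\alpha_j .
\]
Let $e_{ab}$, $(a,b)\in\mathbb Z^2$, be independent unit exponentials, let $\mathbf e_{ab}=(e_{a+\Delta_i,b+\Delta'_i})_{i\le k}$, and set
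\[
\Gamma(\alpha,\alpha')=\sum_{a,b}E\,h_\alpha(\mathbf e_{00})h_{\alpha'}(\mathbf e_{ab}).
\]
Only finitely many terms are nonzero, and for $k=1$ we recover (\ref{gamma1}). Again $\widehat K$ denotes the continuous centered Gaussian field with covariance $\min(r,r')\Gamma(\alpha,\alpha')$.

Fix $1\le p\le\infty$. Let $|f|_p$ be the $L^p$ norm on $[0,1]^{k+1}$, with $|f|_\infty=\sup|f|$, and put
\[
S_L(n)=|\widehat K'_L(\cdot\,;n)|_p,\qquad S_L^*=\sup_nS_L(n).
\]
The cases $p=\infty$ and $p=2$ give the Kolmogorov--Smirnov and Cram\'er--von Mises tests. By duality, $|f|_p=\sup_{w\in\mathcal W}\int f\,dw$ for a symmetric family $\mathcal W$ of signed measures of total variation at most one. Let
\[
\sigma^2=\sup_{w\in\mathcal W}E\Big(\int\widehat K\,dw\Big)^2 .
\]
This is $\max_\alpha\Gamma(\alpha,\alpha)$ if $p=\infty$, and the largest eigenvalue of the covariance operator of $\widehat K$ if $p=2$. It is positive, because $\Gamma$ is continuous and reduces to (\ref{gamma1}) when the last $k-1$ coordinates equal one.

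\medskip\noindent\textbf{Theorem 2.} \emph{The following hold as $L\to\infty$.}

(a) \emph{Let $n_1,\dots,n_d$ be deterministic axes, possibly depending on $L$, with $L\theta(n_i,n_j)\to\infty$ for $i\ne j$. Then the processes $\widehat K'_L(\cdot\,;n_i)$ converge jointly to independent copies of $\widehat K$. If instead $L\theta(n_1,n_2)\to0$, then $|\widehat K'_L(\cdot\,;n_1)-\widehat K'_L(\cdot\,;n_2)|_\infty\to0$ in probability.}

(b) \emph{Hold the map $T$ fixed and draw $n$ uniformly from $\mathbb P$. For almost every $T$, the resulting law of $\widehat K'_L(\cdot\,;n)$ converges weakly to that of $\widehat K$, and $\int S_L(n)\,dn\to E|\widehat K|_p$.}

(c) \emph{There are constants $v_L\sim2\sigma\sqrt{\log L}$, not depending on the power spectrum, such that for every real $y$}
\[
P\Big(\frac{2\sqrt{\log L}}{\sigma}\,(S_L^*-v_L)\le y\Big)\to\exp(-e^{-y}).
\]

The fixed-axis theorem is the case $d=1$ of (a). It also follows from (b), on averaging over $T$ and using isotropy. Part (b) shows that the full rotation average, which the statistic of \cite{HMV} approximates, converges to a constant. By (c), the asymptotic calibration of $S_L^*$ needs just one further number, since $v_L$ may be taken to be its $e^{-1}$ quantile.

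\section{A non-Gaussian model with an unknown axis}
\label{s:power}

Take $k=1$ and $p=\infty$. The first toy model of \cite{HMNV} has independent non-Gaussian coefficients in the frame used by the test. We consider a model of this kind whose frame is unknown.

Let $\eta$ be a bounded function with $\int_0^\infty\eta(x)e^{-x}dx=\int_0^\infty x\eta(x)e^{-x}dx=0$, and put
\[
\|\eta\|^2=\int_0^\infty\eta(x)^2e^{-x}dx>0,\qquad D_\eta=\sup_t\Big|\int_0^t\eta(x)e^{-x}dx\Big| .
\]
Draw an axis $n_0$ uniformly. In the frame of $n_0$, let the coefficients with $m\ge0$ be independent, with the phases and the $a_{\ell0}$ distributed as in the Gaussian case. For $1\le m\le\ell\le L$, give $|a_{\ell m}|^2/C_\ell$ the density
\[
e^{-x}\{1+\varepsilon\eta(x)\},\qquad \varepsilon=A\sqrt{\log L}/L,\quad A>0 .
\]
The resulting field is isotropic and has power spectrum $C_\ell$.

\medskip\noindent\textbf{Theorem 3.} \emph{In this model, as $L\to\infty$:}

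(a) \emph{For every $A$ and every fixed axis $n$, $\widehat K'_L(\cdot\,;n)\Rightarrow\widehat K$. The power of the fixed-axis test therefore tends to its size.}

(b) \emph{If $A>3\sigma/D_\eta$, the power of the test of Theorem 1 tends to one.}

(c) \emph{If $A<2/\|\eta\|$, the total variation distance from the Gaussian model tends to zero. No test then has asymptotic power above its size, even if $\eta$ and the $C_\ell$ are known.}

\section{Comments and conclusions}
\label{s:end}

The mechanism behind these results is as follows. Estimating $C_\ell$ removes the second Hermite component from the empirical process. Its correlation between frames is then controlled by \emph{fourth} powers of Wigner matrix elements, whose sum is small although the sum of squares is not. A similar role of the fourth-order component is known in pixel space \cite{MW}. Theorem 2(b) is in the spirit of the Salem--Zygmund theorem for random trigonometric series \cite{SZ,AP}.

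Several tools are borrowed. The linearization goes back to Durbin \cite{Durbin}, and the Hermite rank bound is of the type in \cite{Arcones}. Lemma A4 combines the smoothing of maxima in \cite{CCK} with Stein's method for local dependence, as in \cite{Rollin}. The decoupling of distant axes is a variant of Berman's comparison \cite{Berman}, close to \cite{Muirhead}. The centering is found by the double sum method \cite{Pickands,Piterbarg}, and Theorem 3(c) by the usual second moment argument \cite{IS}.

We have assumed full sky coverage and fixed lags. We have no closed form for $\mathcal H$, and the two constants in Theorem 3 do not match. We give no rate for the Gumbel limits, so at a given $L$ the thresholds should be checked by simulation.

\appendix
\section{}

The statistics do not depend on the spectrum, so we take $C_\ell=1$. We write $\Lambda=\log L$ and $\|\xi\|_q=(E|\xi|^q)^{1/q}$. The constants $c,C>0$ may change from line to line, but they never depend on $L,\ell,\alpha,r$ or the axes.

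Besides the inequalities of Bernstein and Rosenthal and Dudley's entropy bound, we use two facts from \cite{Lifshits}. Let $M$ be the supremum of a bounded separable centered Gaussian family whose variances have supremum $s^2$, and let $\Phi$ be the normal distribution function. Borell's inequalities state that, for $x\ge0$,
\[
P(M>EM+x)\le e^{-x^2/2s^2},\qquad P(M\le{\rm med}\,M+x)\ge\Phi(x/s).
\]
Ehrhard's inequality implies that $v\mapsto\Phi^{-1}(P(M\le v))$ is concave.

\subsection{The effect of a rotation}

The multipole components $T_\ell$ are independent standard Gaussian vectors in real spaces of dimension $2\ell+1$. Let $\Pi_{\ell m}(n)$ be the orthogonal projection onto the orders $\pm m$ in the frame of $n$. For $m\ge1$ it has rank two, and
\[
X_{\ell m}(n):=|a_{\ell m}(n)|^2=\tfrac12|\Pi_{\ell m}(n)T_\ell|^2 .
\]
For fixed $n$ these are independent unit exponentials. The rotation by $\theta$ that takes $n$ to $n'$ acts as $e^{\theta J}$, with $J$ antisymmetric and $\|J\|=\ell$. Hence
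\begin{equation}
\|\Pi_{\ell m}(n)-\Pi_{\ell m}(n')\|\le2\ell\theta.\label{proj}
\end{equation}

\noindent\textbf{Lemma A1.} \emph{For $N=2\ell+1$ and $0<\theta\le\pi/2$, the Wigner matrix satisfies}
\[
\sum_{m,m'=-\ell}^{\ell}d^\ell_{mm'}(\theta)^4\le\frac{2\,{\rm arsinh}(N\sin\theta)}{\sin\theta}\le\frac{C\ell}{\sqrt{1+\ell\theta}} .
\]

\noindent\textbf{Proof.} Compose a rotation by $\phi$ about $n$ with a rotation by $\psi$ about $n'$. If the product has angle $\omega$, its character is
\[
\chi=\sum_{m,m'}e^{-im\phi-im'\psi}d^\ell_{mm'}(\theta)^2=\frac{\sin(N\omega/2)}{\sin(\omega/2)} .
\]
By Parseval's identity, the required sum is the average of $\chi^2$ over $\phi,\psi\in[-\pi,\pi]$. Also $\chi^2\le2/\{N^{-2}+\sin^2(\omega/2)\}$. Multiplying quaternions gives
\[
\pm\cos\tfrac\omega2=\cos\tfrac\phi2\cos\tfrac\psi2-\cos\theta\sin\tfrac\phi2\sin\tfrac\psi2=\sqrt{1-s^2}\,\cos(\tfrac\phi2+\phi_0),
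\]
where $s=\sin\theta\sin(\psi/2)$ and $\phi_0$ does not depend on $\phi$. The average of $\chi^2$ over $\phi$ is therefore at most $2\{(1+N^{-2})(s^2+N^{-2})\}^{-1/2}$. Now use $|s|\ge|\psi|\sin\theta/\pi$ and integrate over $\psi$. \hfill$\square$

\medskip
Call $m$ \emph{regular} for $\ell$ if $1\le m\le\ell-\max_i\Delta'_i$. Only boundedly many of $0,\dots,\ell$ are not. Put $\mathbf X_{\ell m}(n)=(X_{\ell+\Delta_i,m+\Delta'_i}(n))_{i\le k}$ and
\[
H_\ell(\alpha;n)=\frac1{\sqrt\ell}\sum_{m\ \rm regular}h_\alpha(\mathbf X_{\ell m}(n)),\qquad
\widetilde K_L(\alpha,r;n)=\frac1{\sqrt L}\sum_{\ell\le Lr}H_\ell(\alpha;n).
\]
The fields $H_\ell$ are centered and $\Delta$-dependent in $\ell$. Each $H_\ell(\alpha;n)$ is a normalized sum of i.i.d. terms, so $\|H_\ell(\alpha;n)\|_q\le C_q$.

\medskip\noindent\textbf{Lemma A2.} \emph{Let $\xi=\widetilde K_L(\alpha,r;n)$ and $\xi'=\widetilde K_L(\alpha',r';n')$. Then}
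\begin{gather}
E\xi\xi'=\min(r,r')\Gamma(\alpha,\alpha')+O(\Lambda/L)\quad\text{if }n=n',\label{same}\\
|E\xi\xi'|\le C(1+L\theta)^{-1/2},\label{far}\\
E(\xi-\xi')^2\le C\big(|\alpha-\alpha'|+|[Lr]-[Lr']|/L+\sqrt{L\theta}\,\big).\label{near}
\end{gather}

\noindent\textbf{Proof.} At a single axis,
\[
EH_\ell(\alpha;n)H_{\ell+a}(\alpha';n)=\sum_bEh_\alpha(\mathbf e_{00})h_{\alpha'}(\mathbf e_{ab})+O(1/\ell).
\]
Summing over $\ell$ and $|a|\le\Delta$ gives (\ref{same}).

Regard $h_\alpha(\mathbf X_{\ell m}(n))$ as a function of a standard Gaussian vector in a sum of $k$ planes. It is invariant under orthogonal maps of each plane, and so is its projection onto the polynomials of degree at most three. That projection is therefore affine in $x_1,\dots,x_k$. It vanishes, because $\int_0^t(x-1)e^{-x}dx=-te^{-t}$ makes $h_\alpha$ orthogonal to the affine functions. Only Hermite components of order $q\ge4$ remain.

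For two subspaces with projections $\Pi,\Pi'$, components of order $q$ have correlation at most $\|(\Pi\Pi')^{\otimes q}\|=\|\Pi\Pi'\|^q$, and components of different orders are uncorrelated. Consequently
\begin{equation}
|Eh_\alpha(\mathbf X_{\ell m}(n))h_{\alpha'}(\mathbf X_{\ell'm'}(n'))|\le C\sum_j\{{\rm tr}\,\Pi_{j\mu}(n)\Pi_{j\mu'}(n')\}^2.\label{herm}
\end{equation}
Here $j$ runs over the multipoles shared by the two vectors, and $\mu,\mu'$ are the orders that they use at $j$. The trace equals $\sum_{\pm,\pm}d^j_{\pm\mu,\pm\mu'}(\theta)^2$. Summing over $m,m'$ and using Lemma A1, we get
\begin{equation}
|EH_\ell(\alpha;n)H_{\ell'}(\alpha';n')|\le C(1+\ell\theta)^{-1/2}\,\mathbf 1(|\ell-\ell'|\le\Delta),\label{row}
\end{equation}
which implies (\ref{far}). The same proof applies with $h_\alpha$ or $h_{\alpha'}$ replaced by any square integrable function orthogonal to the affine ones.

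For (\ref{near}), the increments in $\alpha$ and $r$ are controlled by $E(h_\alpha-h_{\alpha'})^2\le C|\alpha-\alpha'|$ and $\Delta$-dependence. For the increment in $n$ we may assume $L\theta\le1$. By (\ref{proj}), $\sum_{\mu'\ne\mu}{\rm tr}\,\Pi_{j\mu}(n)\Pi_{j\mu'}(n')\le C(\ell\theta)^2$. So by (\ref{herm}) the terms with $m\ne m'$ contribute $O((\ell\theta)^4)$ in total, and
\begin{multline}
E\{H_\ell(\alpha;n)-H_\ell(\alpha';n')\}^2\\
=\frac1\ell\sum_{m\ \rm regular}E\{h_\alpha(\mathbf X_{\ell m}(n))-h_{\alpha'}(\mathbf X_{\ell m}(n'))\}^2+O((\ell\theta)^4).\label{diag}
\end{multline}
Again by (\ref{proj}), $\|X_{j\mu}(n)-X_{j\mu}(n')\|_2\le C\ell\theta$. A given threshold separates these two variables with probability at most $2a+C(\ell\theta/a)^2$, for any $a>0$. Take $a=\sqrt{\ell\theta}$ and $\alpha'=\alpha$ to finish the proof. \hfill$\square$

\medskip
Let $Z_L$ be the centered Gaussian field with the covariance of $\widetilde K_L$. Its law is rotation invariant. By (\ref{near}) and Dudley's bound it has a version continuous in $(\alpha,n)$, and for any set $B$ of axes
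\begin{equation}
E\sup_{\alpha,r,\,n\in B}|Z_L|\le C\sqrt{\log(2+L\,{\rm diam}\,B)}.\label{dud}
\end{equation}
The continuity of $\widehat K$ follows in the same way from (\ref{same}) and (\ref{near}).

\subsection{Gaussian approximation uniformly in the axis}

Let $\mathcal G$ be the grid on which the $\alpha_i$ are multiples of $L^{-2}$, $r$ is a multiple of $L^{-1}$, and $n$ lies in a minimal $L^{-4}$-net. It has at most $L^C$ points. We write $f^\circ$ for $f$ evaluated after rounding $\alpha,r$ down to the grid and $n$ to a nearest net point.

\medskip\noindent\textbf{Lemma A3.} \emph{Outside an event whose probability decays faster than any power of $L$,}
\[
\sup_{\alpha,r,n}|\widehat K'_L-\widetilde K_L^\circ|\le L^{-1/6}.
\]

\noindent\textbf{Proof.} Fix $n$, and fix $\alpha,\alpha'$ with $|\alpha-\alpha'|\le CL^{-2}$. For $\ell\le L$ put $R_\ell=\widehat G_\ell(\alpha;n)-H_\ell(\alpha';n)$. We claim that, for every $q\ge4$,
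\begin{equation}
ER_\ell=\ell^{-1/2}b_k(\alpha)+O(\ell^{-3/2}),\qquad \|R_\ell\|_q\le C_q\ell^{-1/5}.\label{rem}
\end{equation}

For $m\ge1$, the variable $X_{jm}/\{(j+\frac12)\widehat C_j\}$ has the beta law with parameters $(1,j-\frac12)$. Thus, as in \cite{HMNV}, for scalar $\alpha$
\[
P(\widehat u_{jm}\le\alpha)=1-\Big(1-\frac t{j+1/2}\Big)_+^{j-1/2}=\alpha+\frac{b(\alpha)}j+O(j^{-2}).
\]
The error is uniform: Taylor's formula applies for $t\le j^{1/4}$, and for larger $t$ all the terms involving $t$ are $O(j^{-2})$. For $m=0$ the probability is $\alpha+O(1/j)$. Indeed, a coordinate of a uniform point on the sphere of radius $\sqrt N$ in $\mathbb R^N$ is within $C/N$ of the standard normal law in total variation \cite{DF}. Independence of the $k$ rows now gives the first part of (\ref{rem}).

For the second part, put $\widehat\alpha_i=1-\exp(-t_i\widehat C_{\ell+\Delta_i})$ and
\[
G^0_\ell(\alpha)=\ell^{-1/2}\sum_{m\ \rm regular}\Big\{\prod_i\mathbf 1(X_{\ell+\Delta_i,m+\Delta'_i}\le t_i)-\prod_i\alpha_i\Big\}.
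\]
Then
\[
\sqrt{1+1/\ell}\;\widehat G_\ell(\alpha)=G^0_\ell(\widehat\alpha)+\sqrt\ell\,\Big(\prod_i\widehat\alpha_i-\prod_i\alpha_i\Big)+O(\ell^{-1/2}).
\]
Outside an event of probability $O(\exp(-\ell^c))$, the following two statements hold.
\begin{itemize}
\item $|\widehat C_{\ell+\Delta_i}-1|\le\ell^{-9/20}$ for all $i$, and hence $|\widehat\alpha-\alpha|\le C\ell^{-9/20}$.
\item $G^0_\ell$ oscillates by at most $C\ell^{-1/5}$ within distance $C\ell^{-9/20}$ of $\alpha$. This follows from Bernstein's inequality on a grid of mesh $1/\ell$, where the increments have variance $O(\ell^{-9/20})$, and from monotonicity between grid points.
\end{itemize}
When they hold, we may replace $G^0_\ell(\widehat\alpha)$ by $G^0_\ell(\alpha)$. Moreover
\begin{gather*}
\widehat\alpha_i-\alpha_i=t_ie^{-t_i}(\widehat C_{\ell+\Delta_i}-1)+O(\ell^{-9/10}),\\
\Big\|\widehat C_{\ell+\Delta_i}-1-\frac1\ell\sum_{m\ \rm regular}(X_{\ell+\Delta_i,m+\Delta'_i}-1)\Big\|_q\le\frac{C_q}\ell .
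\end{gather*}
The resulting linear terms, added to $G^0_\ell(\alpha)$, make up $H_\ell(\alpha;n)$. On the exceptional event use $|\widehat G_\ell|\le\sqrt{\ell+1}$ and H\"older's inequality. Finally, Rosenthal's inequality gives $\|H_\ell(\alpha;n)-H_\ell(\alpha';n)\|_q\le C_q\ell^{-1/4}$. This proves (\ref{rem}).

Split the sum over $\ell$ into residue classes modulo $\Delta+1$, each of which has independent terms. Rosenthal's inequality and (\ref{rem}) give
\[
\|\widehat K'_L(\alpha,r;n)-\widetilde K_L(\alpha',r;n)\|_q\le C_qL^{-1/5}.
\]
As $q$ is arbitrary, Markov's inequality bounds all these differences by $\frac12L^{-1/6}$, simultaneously for grid values of $\alpha,\alpha',r,n$, with the stated probability.

It remains to leave the grid. The variable $\widehat u_{jm}(n)$ is a Lipschitz function of $|\Pi_{jm}(n)T_j|/\widehat C_j^{1/2}$, and $|T_j|^2=(2j+1)\widehat C_j$. By (\ref{proj}), rounding $n$ changes it by at most $CL^{3/2-4}\le L^{-2}$. By monotonicity in $\alpha$, the value $\widehat K'_L(\alpha,r;n)$ thus lies between its values at two grid points, up to an error $O(L^{-1/2})$. These points have the rounded $r$ and $n$, and their $\alpha$-coordinates are within $CL^{-2}$ of $\alpha$. (At the boundary we use that the $\widehat u_{jm}$ are almost surely positive on the net.) Apply the grid bound to both points, with $\alpha'$ equal to the rounded $\alpha$. \hfill$\square$

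\medskip
Call a function of $y\in\mathbb R^{\mathcal G}$ \emph{admissible} if it has the form $M(y)=\max_{i\le I}w_i\cdot y$, with $\sum_z|w_i(z)|\le2$ and $\log I\le\Lambda^C$.

\medskip\noindent\textbf{Lemma A4.} \emph{Let $d$ be fixed, let $M=(M_1,\dots,M_d)$ have admissible components, and let $f:\mathbb R^d\to\mathbb R$ have supremum norm and Lipschitz constant at most $\Lambda^C$. Let $Z$ be a centered Gaussian vector whose covariances, on the coordinates used by $M$, are within $CL^{-1/4}$ of those of $\widetilde K_L$. Then}
\[
Ef(M(\widetilde K_L))=Ef(M(Z))+O(L^{-1/20}).
\]

\noindent\textbf{Proof.} Put $\beta=L^{1/10}$. Replace each maximum by $\beta^{-1}\log\sum_ie^{\beta w_i\cdot y}$, and mollify $f$ at scale $1/\beta$. This changes $f\circ M$ by at most $\Lambda^C/\beta$. For the resulting function $F$, the absolute values of the partial derivatives of order $j\le3$ sum to at most $\Lambda^C\beta^{j-1}$.

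On the grid, write $\widetilde K_L=\sum_\ell\zeta_\ell$, where $\zeta_\ell=L^{-1/2}\mathbf 1(\ell\le Lr)H_\ell(\alpha;n)$. All moments of $H_\ell$ are bounded and $|\mathcal G|\le L^C$, so $E\max_{\mathcal G}|\zeta_\ell|^3\le CL^{-7/5}$. Take $Z$ independent of $T$, with covariance $\Sigma$, and put $Z^s=\sqrt s\,\widetilde K_L+\sqrt{1-s}\,Z$. Gaussian integration by parts gives
\[
\frac d{ds}EF(Z^s)=\frac1{2\sqrt s}\sum_\ell E\,\nabla F(Z^s)\cdot\zeta_\ell-\frac12\sum_{z,z'}\Sigma_{zz'}E\,\partial_z\partial_{z'}F(Z^s).
\]
Let $\bar\zeta_\ell=\sum_{|j-\ell|\le\Delta}\zeta_j$. The vector $Z^s-\sqrt s\,\bar\zeta_\ell$ is independent of $\zeta_\ell$. Removing from $Z^s$ all terms with $|j-\ell|\le2\Delta$ leaves a vector independent of $(\zeta_\ell,\bar\zeta_\ell)$. Taylor expansion at these two points yields
\[
E\,\nabla F(Z^s)\cdot\zeta_\ell=\sqrt s\sum_{z,z'}E[\zeta_\ell(z)\bar\zeta_\ell(z')]\;E\,\partial_z\partial_{z'}F(Z^s)+O(s\Lambda^C\beta^2L^{-7/5}).
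\]
The sum over $\ell$ of $E[\zeta_\ell(z)\bar\zeta_\ell(z')]$ is the covariance of $\widetilde K_L$. So the derivative in $s$ is at most $\Lambda^C(\beta L^{-1/4}+\beta^2L^{-2/5})$ in absolute value, and the lemma follows. \hfill$\square$

\medskip
Taking $Z=Z_L$ and using (\ref{dud}) and Borell's inequality, we obtain in particular
\begin{equation}
P(\max_{\mathcal G}|\widetilde K_L|>\Lambda)=O(L^{-1/20}).\label{crude}
\end{equation}

\subsection{Proof of Theorem 2}

Let $\omega_\delta$ denote the modulus of continuity on $[0,1]^{k+1}$. Consider the functionals
\[
\phi(f)=g(f(z_1),\dots,f(z_j)),\qquad \phi(f)=\min\{\omega_\delta(f),1\},\qquad \phi(f)=\min\{|f|_\infty,\Lambda\},
\]
where $g$ is bounded and Lipschitz. Lemma A4 applies to each of them, evaluated at $\widetilde K_L^\circ(\cdot\,;n)$. By (\ref{same}), uniformly in $n$,
\begin{equation}
E\phi(\widetilde K_L^\circ(\cdot\,;n))=E\phi(\widehat K^\circ)+O(L^{-1/20}).\label{one}
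\end{equation}

\emph{Part (a).} Since $\widehat K$ is continuous, (\ref{one}) gives asymptotic equicontinuity at each axis. By Lemma A4, the joint finite-dimensional laws have the same limits as those of $Z_L^\circ$. By (\ref{same}) and (\ref{far}), these are the laws of independent copies of $\widehat K$. If $L\theta\to0$, the difference of the two processes tends to zero pointwise by (\ref{near}), and hence uniformly by equicontinuity. Lemma A3 transfers both conclusions to $\widehat K'_L$.

\emph{Part (b).} For $\theta\ge L^{-1/2}$, the bound (\ref{far}) lets us apply Lemma A4 to a product of two values of $\phi$, with $Z$ consisting of two independent copies of $\widehat K$. The remaining pairs of axes have measure $O(1/L)$. Together with (\ref{one}), this gives
\[
E\Big\{\int\phi(\widetilde K_L^\circ(\cdot\,;n))\,dn-E\phi(\widehat K^\circ)\Big\}^2=O(L^{-1/20}).
\]
The bound is summable along $L_j=j^{40}$. Apply the Borel--Cantelli lemma and Lemma A3 with rational $z_i$ and $\delta$, and with $g$ in a countable convergence-determining class. For almost every $T$, we obtain finite-dimensional convergence on a dense set and asymptotic equicontinuity, hence weak convergence along $L_j$.

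The third functional and (\ref{crude}) give, almost surely, $\int|\widehat K'_{L_j}(\cdot\,;n)|_\infty dn\to E|\widehat K|_\infty$. These norms are therefore uniformly integrable in $n$. For $L_{j-1}<L\le L_j$ we have the exact identity
\[
\widehat K'_L(\alpha,r;n)=(L_j/L)^{1/2}\,\widehat K'_{L_j}(\alpha,rL/L_j;n).
\]
As $L/L_j\to1$, weak convergence and uniform integrability extend to the whole sequence. This proves (b).

\emph{Part (c).} Put $a_L=2\sqrt\Lambda$, $\rho=\Lambda/L$, and $M(B)=\sup_{n\in B}|Z_L(\cdot\,;n)|_p$. For fixed $0<\delta\le1$, let $Q_\delta$ be the image of the square $[0,\delta\rho]^2$ under the exponential map at a fixed axis. A \emph{copy} of $Q_\delta$ is a rotated image of it. Let $\bar F_\delta(v)=P(M(Q_\delta)>v)$.

\emph{Step 1: one square.} The variable $M(Q_\delta)$ is the supremum of the Gaussian family $\int Z_L(\cdot\,;n)\,dw$. By (\ref{same}), the supremum $\sigma_L^2$ of its variances tends to $\sigma^2$. By (\ref{dud}), its mean and median are $o(a_L)$. The concave function $\psi=\Phi^{-1}(1-\bar F_\delta)$ satisfies
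\[
\{v-{\rm med}\,M(Q_\delta)\}/\sigma_L\le\psi(v)\le v/\sigma_L
\]
for $v$ above the median. The left inequality is Borell's, and the right one comes from single members of the family. Hence $\psi(xa_L)/a_L\to x/\sigma$ for every $x>0$. By concavity, the one-sided derivatives of $\psi$ at $xa_L$ tend to $1/\sigma$, locally uniformly in $x>0$. It follows that, whenever $v\sim\sigma a_L$,
\begin{equation}
\bar F_\delta(v)=L^{-2+o(1)},\qquad \bar F_\delta(v+\sigma y/a_L)/\bar F_\delta(v)\to e^{-y},\label{tail}
\end{equation}
locally uniformly in $y$. Define $v_L$ by
\begin{equation}
\bar F_1(v_L)=\rho^2/(2\pi).\label{vL}
\end{equation}
The bounds on $\psi$ give $v_L\sim\sigma a_L$. In Steps 2 and 3, $v$ is any sequence with $v\sim\sigma a_L$.

\emph{Step 2: separated squares.} Let $B_1,\dots,B_I$ be copies of $Q_1$, or copies of $Q_\delta$, at mutual distances $\theta_{ij}\ge\delta\rho$. By (\ref{far}), covariances between $B_i$ and $B_j$ are at most $c_{ij}=C(L\theta_{ij})^{-1/2}=o(1)$. So $M(B_i)+M(B_j)$ is a Gaussian supremum with mean $o(a_L)$ and variances at most $2\sigma^2+o(1)$. Borell's inequality gives
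\begin{equation}
P(M(B_i)>v,\ M(B_j)>v)\le L^{-4+o(1)}.\label{pair}
\end{equation}
This remains true under the Gaussian law $P_s$ obtained by multiplying all covariances between different squares by $s\in[0,1]$.

Let $g$ be a smooth function that decreases from $1$ to $0$ on $[v,v+a_L^{-2}]$, with $|g'|\le2a_L^2$. The Gaussian interpolation formula gives
\[
\Big|E\prod_ig(M(B_i))-\prod_iEg(M(B_i))\Big|\le\sum_{i<j}c_{ij}\int_0^1E_s|g'(M(B_i))g'(M(B_j))|\,ds .
\]
To justify this, first discretize the field and mollify each $M(B_i)$. Each is $1$-Lipschitz in the uniform norm, so its gradient has $\ell^1$ norm at most one. Only mixed derivatives between different squares occur, since only those covariances vary with $s$. Then pass to the limit by continuity.

The separation implies $I=O(\rho^{-2})$ and $\sum_{i<j}c_{ij}=O(L^{-1/2}\rho^{-4})$. By (\ref{pair}), the right side above is at most $L^{-1/2+o(1)}$. By (\ref{tail}), a shift of $v$ by $a_L^{-2}$ changes the tails only by a factor $1+o(1)$. For copies of $Q_1$ we conclude that
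\begin{equation}
P(\max_iM(B_i)\le v)=\exp\{-I\bar F_1(v)\}+o(1).\label{indep}
\end{equation}

\emph{Step 3: all axes.} Fix a small $\delta$. The set $Q_1$ contains at least $c\delta^{-2}$ copies of $Q_\delta$ at mutual distances at least $\delta\rho$. Bonferroni's inequality, (\ref{pair}) and (\ref{tail}) give $\bar F_\delta(v)\le C\delta^2\bar F_1(v)$ for large $L$, with $C$ independent of $\delta$.

Represent $\mathbb P$ by a hemisphere, and remove the $\delta$-neighborhoods of its pole and equator. Cut the rest along parallels and meridians into cells with sides between $(1+3\delta)\rho$ and $(1+4\delta)\rho$. Center a copy of $Q_1$ in each cell. This gives $I=(2\pi+O(\delta))\rho^{-2}$ copies at mutual distances at least $\delta\rho$. The $\delta\rho$-neighborhood of their complement has area $O(\delta)$, so the complement is covered by $O(\delta^{-1}\rho^{-2})$ copies of $Q_\delta$.

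At $v=v_L+\sigma y/a_L$, an exceedance in the complement thus has probability $O(\delta)e^{-y}$. Use (\ref{tail}), (\ref{vL}) and (\ref{indep}), and let first $L\to\infty$ and then $\delta\to0$. We get
\[
P(M(\mathbb P)\le v_L+\sigma y/a_L)\to\exp(-e^{-y}).
\]

\emph{Step 4: return to $\widehat K'_L$.} For $y\in\mathbb R^{\mathcal G}$, let $y^\bullet$ be obtained by rounding $(\alpha,r)$ to a subgrid with mesh of order $\Lambda^{-8}$. The function $\max_{\mathcal G}|y-y^\bullet|$ is admissible. By (\ref{near}), its mean at $y=Z_L$ is $O(\Lambda^{-7/2})$. Lemma A4 and (\ref{crude}) show that, with probability tending to one, both $y=Z_L$ and $y=\widetilde K_L$ satisfy
\[
\max_{\mathcal G}|y-y^\bullet|\le\Lambda^{-2},\qquad \max_{\mathcal G}|y|\le\Lambda .
\]
At each axis, $|y^\bullet|_p$ is a supremum of linear forms over a subset of the $\ell^1$ unit ball in dimension $O(\Lambda^{8(k+1)})$. Replace this subset by a minimal $\Lambda^{-3}$-net, and maximize also over the net of axes. The result is an admissible function $M_0$.

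Dudley's bound and (\ref{near}) give $E\sup|Z_L-Z_L^\circ|=O(L^{-1/2})$. With Lemma A3, we therefore have
\[
S_L^*=M_0(\widetilde K_L)+O_P(\Lambda^{-2}),\qquad M(\mathbb P)=M_0(Z_L)+O_P(\Lambda^{-2}).
\]
Apply Lemma A4 to bounded Lipschitz functions of $a_L(M_0-v_L)/\sigma$. This proves (c). \hfill$\square$

\subsection{Proof of Theorem 1}

Now $k=1$ and $p=\infty$, and it remains to evaluate $v_L$. We use $t$ in place of $\alpha$, restrict $r$ to multiples of $1/L$, and put $\xi=Z_L/\sigma$. Its variance is exactly $rV(t)/\sigma^2$.

\medskip\noindent\textbf{Lemma A5.} \emph{Uniformly as $L\to\infty$, $t,t'\to t_*$, $r,r'\to1$ and $L\theta\to0$,}
\[
E\{\xi(t,r;n)-\xi(t',r';n')\}^2=(1+o(1))\{\nu(t'-t,x)+|r-r'|\},\qquad |x|=L\theta .
\]

\noindent\textbf{Proof.} Put $d=|t-t'|+L\theta$, $\Pi=\Pi_{\ell m}(n)$, $X=X_{\ell m}(n)$ and $X'=X_{\ell m}(n')=\frac12|\Pi e^{-\theta J}T_\ell|^2$. The generator $J$ changes the order by $\pm1$. Hence $\Pi J\Pi=0$, so $\Pi JT_\ell$ is independent of $\Pi T_\ell$. The ladder relations also give $\Pi JJ^{\sf T}\Pi=\frac12\{\ell(\ell+1)-m^2\}\Pi$ for $m\ge2$. Expanding the exponential,
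\[
X'=X+\theta\sqrt X\,\Xi+\mathcal R,\qquad \|\mathcal R\|_q\le C_qd^2,\quad\|\Xi\|_q\le C_q\ell .
\]
Here $\Xi=-\sqrt2\,\langle\Pi T_\ell,\Pi JT_\ell\rangle/|\Pi T_\ell|$ is independent of $X$. For $m\ge2$ it is centered normal with variance $\ell(\ell+1)-m^2$.

Outside an event of probability $O(d^2)$, we have $(1+\sqrt X)|\theta\Xi|\le d^{9/10}$ and $|\mathcal R|\le d^{3/2}$. The indicators $\mathbf 1(X\le t)$ and $\mathbf 1(X'\le t')$ can then differ only if $|X-t|\le Cd^{9/10}$. In that range $X'=X+\theta\sqrt t\,\Xi+O(d^{3/2})$. Conditioning on $\Xi$, the probability that the indicators differ is
\[
e^{-t}E|t'-t-\theta\sqrt t\,\Xi|+O(d^{3/2}).
\]
The rest of $h_\alpha(X)-h_{\alpha'}(X')$ has $L^2$ norm $O(d)$. So the same expression equals $E\{h_\alpha(X)-h_{\alpha'}(X')\}^2$, up to $O(d^{3/2})$.

Suppose $r\le r'$. Insert this in (\ref{diag}) and sum over $\ell\le Lr$, so that the pair $(\ell,m)$ has weight $1/(L\ell)$. Under these weights $\Xi/L$ converges in law to $U_1\sqrt{1-U_2^2}\,\mathcal N$, with bounded second moments. After division by $\sigma^2$, the sum is therefore $\nu(t'-t,x)+o(d)$. The rows $Lr<\ell\le Lr'$ add $(r'-r)V(t')/\sigma^2$. Since $\nu$ is a norm, the lemma follows. \hfill$\square$

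\medskip
The next statement is a form of Pickands' lemma \cite{Pickands,Piterbarg}. Write $\Psi_s=e^{-u^2/2s}/(u\sqrt{2\pi})$.

\medskip\noindent\textbf{Lemma A6.} \emph{Let $\beta=\beta_u$ be centered Gaussian fields on a fixed box containing $0$, with $u^2E\{\beta(z)-\beta(z')\}^2\le C|z-z'|$, and let $u\to\infty$.}

(i) \emph{If $\frac12\le{\rm Var}\,\beta\le s\le1$ throughout, then $P(\sup\beta>u)\le C'\Psi_s$.}

(ii) \emph{Suppose that $s={\rm Var}\,\beta(0)\to1$, and that $u^2E\{\beta(z)-\beta(z')\}^2\to\gamma(z-z')$ and $u^2\{s-{\rm Var}\,\beta(z)\}\to e(z)$ uniformly, with $\gamma,e$ continuous. Let $W_\gamma$ be centered Gaussian with $W_\gamma(0)=0$ and increment variance $\gamma$. Then}
\[
P(\sup\beta>u)/\Psi_s\to E\sup_z\exp\{W_\gamma(z)-\gamma(z)/2-e(z)/2\}.
\]
\emph{Both parts also hold on subsets that contain $0$ and become dense in the box.}

\medskip\noindent\textbf{Proof.} For (i), first normalize $\beta$ to have constant variance $s$. This enlarges the event and preserves the increment bound, up to a constant. In both cases, given $\beta(0)=u-w/u$, the field $u\{\beta-\beta(0)\}$ equals $\chi-(1-w/u^2)\mu$. Here
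\[
\mu(z)=\frac{u^2}{2s}\big[E\{\beta(z)-\beta(0)\}^2+s-{\rm Var}\,\beta(z)\big]
\]
is bounded, and $\chi$ is centered Gaussian with $\chi(0)=0$ and increment variances at most $C|z-z'|$. Thus
\[
\frac{P(\sup\beta>u)}{\Psi_s}=\frac1{\sqrt s}\int e^{w/s-w^2/(2su^2)}\,P\big(\sup\{\chi-(1-w/u^2)\mu\}>w\big)\,dw .
\]
By the bounds of Dudley and Borell, the probability in the integrand is at most $Ce^{-cw^2}$ for $w>0$. This proves (i). In (ii), $\chi\Rightarrow W_\gamma$ and $\mu\to(\gamma+e)/2$, so dominated convergence applies. \hfill$\square$

\medskip
Let $u\sim a_L$ and $\mathcal P=\lambda^{-1/2}\Lambda^2u^4e^{-u^2/2}$. We shall show that
\begin{equation}
\bar F_1(\sigma u)\sim4\mathcal H\mathcal P.\label{goal}
\end{equation}
Write the axes in $Q_1$ as $n=\exp(x/L)$, with $x\in[0,\Lambda]^2$. Then $L\theta(n,n')=(1+o(1))|x-x'|$.

\emph{Localization.} Call the region $|t-t_*|\le u^{-3/4}$, $1-r\le u^{-3/2}$ the \emph{window}. Outside it, the variance is at most $1-cu^{-3/2}$. By (\ref{near}), this outer region splits into $u^C$ cells, on each of which $E\sup\xi\le1/u$. By Borell's inequality it contributes at most $u^Ce^{-u^2/2-c\sqrt u}=o(\mathcal P)$. Inside the window, the variance $s$ satisfies
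\begin{equation}
u^2/s=u^2+\lambda u^2(t-t_*)^2+u^2(1-r)+o(1).\label{var}
\end{equation}

\emph{Correlations.} Let $\gamma_L(\theta)$ be the correlation of $\xi(t_*,1;n)$ and $\xi(t_*,1;n')$. It is nonnegative. Indeed, use the singular bases of $\Pi_{\ell m}(n)\Pi_{\ell m'}(n')$, with singular values $s_1,s_2\ge0$. The same radial function appears on both sides, so by Mehler's formula each contributing covariance has the form $\sum_{i,j}c_{ij}^2s_1^is_2^j$.

By isotropy and the triangle inequality, $\sqrt{2-2\gamma_L(\theta)}$ is subadditive in $\theta$. By (\ref{far}), it is at least $1$ once $L\theta$ exceeds a constant. Hence, for every $\epsilon>0$, we have $\gamma_L(\theta)\le1-c_\epsilon$ when $L\theta\ge\epsilon$ and $L$ is large. Moving $(t,r)$ within the window changes correlations by $o(1)$, by (\ref{near}).

In particular, all correlations in the window are at least $-o(1)$. As in (\ref{pair}), the probability that $\xi$ and $-\xi$ both exceed $u$ there is at most $L^{-4+o(1)}=o(\mathcal P)$. It therefore suffices to show that the probability $P_+$ that $\xi$ exceeds $u$ in the window is asymptotic to $2\mathcal H\mathcal P$.

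\emph{Upper bound.} Use the coordinates $z=u^2(t-t_*,x)$ and $\tau=u^2(1-r)$. Consider a cube of side $R$ in $z$, with $0\le\tau\le R$, and let $s$ be the variance at its lowest corner. By Lemma A5, Lemma A6(ii) applies with increment variance $\nu(z)+|\tau|$ and $e=\tau$, uniformly in the position of the cube. The limiting field is $W(z)+B(\tau)$, with $B$ an independent Brownian motion. The exceedance probability is thus asymptotic to
\[
\mathcal H(R)\,\mathcal I(R)\,\Psi_s,\qquad \mathcal I(R)=E\sup_{0\le\tau\le R}e^{B(\tau)-\tau}.
\]
Here $\mathcal I(R)\uparrow2$, because $\sup_{\tau\ge0}\{B(\tau)-\tau\}$ is exponential with rate $2$. By Lemma A6(i) on unit boxes and (\ref{var}), the range $\tau>R$ adds at most $CR^3e^{-R/2}\Psi_s$. Over cubes that tile the $z$-range, (\ref{var}) gives
\[
\sum\Psi_s\sim R^{-3}u^6\Lambda^2\,\frac{e^{-u^2/2}}{u\sqrt{2\pi}}\int e^{-\lambda u^2(t-t_*)^2/2}dt=R^{-3}\mathcal P .
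\]
Therefore
\begin{equation}
\limsup P_+/\mathcal P\le2\mathcal H(R)/R^3+Ce^{-R/2}.\label{up}
\end{equation}

\emph{Lower bound.} Keep $\tau\le R$, separate the cubes by gaps of width $\sqrt R$, and apply Bonferroni's inequality. To bound the double sum, split the cubes into unit boxes. Take two of these from different cubes, at $z$-distance $D\ge\sqrt R$, with maximal variances $s,s'$. A joint exceedance forces the average of a value of $\xi$ from each box above $u$.

Fix a small $\epsilon>0$. If $D\le\epsilon u^2$, Lemma A5 shows that this average has variance between $\frac12$ and $\frac12(s+s')-cD/u^2$. Lemma A6(i), on the product of the boxes, bounds the probability by $Ce^{-cD}\max(\Psi_s,\Psi_{s'})$. Such pairs contribute at most $CRe^{-c\sqrt R}\mathcal P$ in total.

If $D>\epsilon u^2$, then $L\theta\ge\epsilon/2$, so the average has variance at most $1-c$. There are at most $u^C$ such pairs, and by Borell's inequality they contribute $o(\mathcal P)$. Thus
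\begin{equation}
\liminf P_+/\mathcal P\ge\frac{\mathcal H(R)\mathcal I(R)}{(R+\sqrt R)^3}-CRe^{-c\sqrt R}.\label{low}
\end{equation}

Comparing (\ref{up}) and (\ref{low}) at different values of $R$ shows that $\mathcal H(R)/R^3$ has a finite limit $\mathcal H$, and that $P_+/\mathcal P\to2\mathcal H$. Since $\mathcal H(R)\ge1$, the right side of (\ref{low}) is positive for large $R$, so $\mathcal H>0$. This proves (\ref{goal}).

Take $u=v_L/\sigma$, so that $u^4\sim16\Lambda^2$. Equations (\ref{vL}) and (\ref{goal}) give
\[
v_L^2/(2\sigma^2)=2\Lambda+2\log\Lambda+\log\kappa+o(1).
\]
By Theorem 2(c), $\{(S_L^*)^2-v_L^2\}/(2\sigma^2)=a_L(S_L^*-v_L)/\sigma+o_P(1)$, and the theorem follows. \hfill$\square$

\subsection{Proof of Theorem 3}

Let $E$ denote Gaussian expectation, and $E_1$ expectation in the model given $n_0$. Under $E_1$ the rows are independent, and row $\ell$ has likelihood ratio
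\[
\mathcal L_\ell(n_0)=\prod_{m=1}^\ell\{1+\varepsilon\eta(X_{\ell m}(n_0))\}=1+\varepsilon N_\ell(n_0)+\mathcal R_\ell,\qquad N_\ell(n)=\sum_{m=1}^\ell\eta(X_{\ell m}(n)).
\]
Put $\tau=\varepsilon\sqrt L=L^{-1/2+o(1)}$. Orthogonality of the terms in the product gives $\|\mathcal L_\ell-1\|_2\le C\tau$ and $\|\mathcal R_\ell\|_2\le C\tau^2$. For any function $F$ of one row we thus have $|E_1F-EF|\le C\tau\|F\|_2$.

It follows that the moment bounds on $H_\ell$ and $R_\ell$ persist under $E_1$. The mean of $R_\ell$ changes by $O(\tau\ell^{-1/5})$, which contributes $L^{-1/5+o(1)}$ to the process. So Lemma A3 still holds. The covariances of $\widetilde K_L$ change by $O(\tau)$, so Lemma A4 holds for $\widetilde K_L-E_1\widetilde K_L$. The proof of Theorem 2(a) then gives, for each $n$,
\begin{equation}
\widehat K'_L(\cdot\,;n)-E_1\widetilde K_L^\circ(\cdot\,;n)\Rightarrow\widehat K.\label{alt}
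\end{equation}

The function $\eta$ is orthogonal to the affine functions, so (\ref{row}) applies to it. With $\theta=\theta(n,n_0)$,
\[
|E_1H_\ell(\alpha;n)|\le\varepsilon|EN_\ell(n_0)H_\ell(\alpha;n)|+C\tau^2\le C\varepsilon\sqrt\ell\,(1+\ell\theta)^{-1/2}+C\tau^2 .
\]
For $n\ne n_0$, the mean in (\ref{alt}) is therefore at most $L^{-1/2+o(1)}$, uniformly in $(\alpha,r)$. Integrating over $n_0$ proves (a).

At $n=n_0$ we have exactly $E_1H_\ell=\varepsilon\sqrt\ell\int_0^t\eta(x)e^{-x}dx$. The same formula holds up to a negligible error at the rounded axis, by Lemma A2. Thus (\ref{alt}) gives
\[
S_L^*\ge S_L(n_0)=(\tfrac23AD_\eta+o_P(1))\sqrt\Lambda .
\]
The threshold of the test is asymptotic to $2\sigma\sqrt\Lambda$, which proves (b).

For (c), the likelihood ratio of the model is $\mathcal L=\int\prod_{\ell\le L}\mathcal L_\ell(n)\,dn$. We have
\[
E\mathcal L_\ell(n)\mathcal L_\ell(n')=1+\varepsilon^2EN_\ell(n)N_\ell(n')+O(\tau^3),\qquad L\tau^3\to0 .
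\]
The covariance on the right is at most $\ell\|\eta\|^2$. By (\ref{row}) it is also at most $C\ell(1+\ell\theta)^{-1/2}$. Hence
\[
E\mathcal L^2\le(1+o(1))\iint\exp\Big[\Lambda\min\Big\{\frac{A^2\|\eta\|^2}2,\ \frac C{\sqrt{1+L\theta}}\Big\}\Big]dn\,dn' .
\]
Pairs with $L\theta>\Lambda^3$ contribute at most $1+o(1)$. The others contribute $O(\Lambda^6L^{-2+A^2\|\eta\|^2/2})$, which tends to zero when $A\|\eta\|<2$. So $E(\mathcal L-1)^2\to0$, and (c) follows. \hfill$\square$

\end{document}
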